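# Fast Distance Oracles for the Windows of a Sequence in Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Song, Weinstein and Zhang gave a $(1+\epsilon)$ distance oracle for every symmetric norm $l$ on $\mathbb R^d$. It spends $\tilde O(d+\mathrm{mmc}(l)^2)$ time on each point and $\tilde O(\mathrm{mmc}(l)^2)$ time on each distance, where $\mathrm{mmc}(\ell_p)^2=\Theta(d^{1-2/p})$ for $p>2$. We ask whether either cost is needed when the points overlap, as the windows of one sequence do.

For every fixed $p$, neither is. A sequence of length $n$ can be preprocessed in $\tilde O(n)$ time so that the $\ell_p$ distance between any two windows of equal length can be $(1+\epsilon)$-approximated in $\epsilon^{-2}\,\mathrm{polylog}\,n$ time. More generally, we maintain vectors formed by concatenating earlier vectors of equal length, in polylogarithmic worst-case time per concatenation and against an adaptive user. Any symmetric norm may be named at query time. For fixed $p\ge2$, the cost per distance never exceeds $\tilde O(\mathrm{mmc}(l)^2)$.

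## 1 Introduction

Similarity search in a time series compares windows of one long sequence. A sequence of length $n$ has about $n$ windows of length $d$, so it describes about $nd$ coordinates with $n$ numbers. Successive versions of a vector that is edited one entry at a time overlap in a similar way. Ideally, a distance oracle for such data would cost little more than their description.

A norm is *symmetric* if it is unchanged by permuting coordinates and flipping their signs. The oracle of Deng, Song, Weinstein and Zhang [DSWZ22] handles all such norms. It pays $d$ to read each point, and about $\mathrm{mmc}(l)^2$ to store or compare sketches, where $\mathrm{mmc}$ is the maximum modulus of concentration [BBC+17]. For $\ell_p$ with $p>2$, summaries computed separately for each point cannot be much shorter than these sketches [BJKS04].

Several special cases of the window problem are understood. Equality of windows is decided by the doubling method of [KMR72]. For $p\le2$, short sketches of all windows can be computed by fast convolution [IKM00, CIKM02]. Distances from *one fixed pattern* to all windows can be approximated in near-linear time for every $p$ [SU19].

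For explicitly listed points and $p>2$, data-dependent methods give average-distortion sketches [BBM+24], nearest neighbor structures that read few coordinates of the query [HNS+25, WZ26], and coarse metric decompositions [Ind01, KPP26]. These methods read all the points in preprocessing. For fixed $p>2$, we know of no $(1+\epsilon)$ oracle for windows with near-linear preprocessing and subpolynomial query time. This leads to our question:

> *Can a distance oracle do without both reading its points and sketching them?*

We study it in the following general form.

**Definition 1.1 (Block distance oracle).** Fix $N$, $M$ and a power of two $d\ge4$. The oracle holds vectors, called *blocks*, which are referred to by serial numbers. It receives at most $N$ operations:

- **Scalar**$(\sigma)$ creates the block $(\sigma)$, for an integer $\sigma\in[-M,M]$.
- **Concat**$(x,y)$ creates the concatenation of two blocks of equal length at most $d/2$. Both remain available.
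- **EstPair**$(x,y,l,\epsilon)$ returns a number in $(1\pm\epsilon)\,l(x-y)$. Here $x=x^1\cdots x^r$ and $y=y^1\cdots y^r$ are lists of blocks, and $x^i$ has the same length as $y^i$. Their total length is $m\le d$, $l$ is a symmetric norm on $\mathbb R^m$, and $0<\epsilon<1$.

**Notations.** Let $L=\log_2d$ and $\Lambda=\lceil\log_2(NdM/\delta)\rceil$, where $\delta$ is the failure probability. "With high probability" means with probability $1-2^{-C\Lambda}$, for a constant $C$ as large as we wish. We write $z^*$ for the nonincreasing rearrangement of $|z|$. Memory accesses, real arithmetic (including powers) and uniform random draws have unit cost.

As in [DSWZ22], a query for a general norm ends with one evaluation of $l$ on a *layer vector*, given as $O(\Lambda/\epsilon)$ values with multiplicities. Our time bounds exclude that evaluation. For $\ell_q$ and top-$k$ norms, it takes time linear in the number of values.

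### 1.1 Our Results

**Definition 1.2.** Let $\varphi(k)$ be the $l$-norm of a vector with $k$ ones and all other entries zero. For $p\ge1$ put
$$\kappa_p(l)=\max_{1\le k\le i\le m}\ \frac ik\left(\frac{\varphi(k)}{\varphi(i)}\right)^p\ \in[1,m].$$

A query is supplied with $\kappa_p(l)$, just as the oracle of [DSWZ22] is supplied with $\mathrm{mmc}(l)$.

| Norm on $\mathbb R^d$ | $\mathrm{mmc}(l)^2$ | $\kappa_p(l)$, for $p\ge2$ |
|---|---|---|
| $\ell_q$, for fixed $2<q\le p$ | $\Theta(d^{1-2/q})$ | $1$ |
| Orlicz, with $G(y)/G(x)\le C_G(y/x)^p$ for $y>x>0$ | can be of order $d^{1-2/p}$ | at most $C_G$ |
| top-$k$ | $\tilde\Theta(d/k)$ | $d/k$ |
| any symmetric norm | $\mathrm{mmc}(l)^2$ | $O(\mathrm{mmc}(l)^2\log d)$ |

*Table 1. The last column is verified in Appendix C.*

**Theorem 1.3 (Main result).** For every $1\le p\le L$, there is a block distance oracle that stores $O(N\Lambda^4)$ words and has the following worst-case running times.

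- Scalar and Concat take $\Lambda^{O(p)}$ time.
- EstPair takes $r\,\epsilon^{-2}\Lambda^{O(p)}$ time for $l=\ell_p$.
- EstPair takes $r\,\kappa_p(l)\,(\Lambda/\epsilon)^{O(p)}$ time for any symmetric norm $l$.
- For any symmetric norm, an estimate within a factor $O(\kappa_p(l)^{1/p}\log d)$ takes $r\Lambda^{O(p)}$ time and $O(\Lambda)$ evaluations of $\varphi$.

With probability at least $1-\delta$ all answers are correct, even if each operation is chosen after seeing the earlier answers.

**Corollary 1.4 (Windows).** Consider a sequence of $n$ integers, with $M$, $1/\delta$ and the number of queries polynomial in $n$. It can be preprocessed online in $(\log n)^{O(p)}$ time per symbol, using $O(n\log^5n)$ words. The distance between any two windows of equal length can then be $(1\pm\epsilon)$-approximated in time $\epsilon^{-2}(\log n)^{O(p)}$ for $\ell_p$, and in time $\kappa_p(l)(\epsilon^{-1}\log n)^{O(p)}$ for any symmetric $l$.

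*Proof.* When a symbol arrives, create every window of power-of-two length that ends at it, shortest first. Each is one Scalar or Concat. A window of length $m$ is a list of $O(\log n)$ such blocks, one for each nonzero binary digit of $m$. ∎

Taking $p\approx\sqrt{\log n/\log\log n}$ in the last item of the theorem covers all symmetric norms at once, including $\ell_\infty$. The approximation factor, query time and time per symbol are then all $2^{O(\sqrt{\log n\log\log n})}$.

**Corollary 1.5 (Explicit points and edits).** A point of dimension $d$ can be entered in $d\Lambda^{O(p)}$ time. One of its entries can be changed in $\Lambda^{O(p)}$ time, and every earlier version remains available to EstPair.

*Proof.* Build the point as a complete binary tree with $2d-1$ operations. An edit creates a new copy of one leaf-to-root path. ∎

For $p=2$, this recovers the running times of [DSWZ22] up to $\mathrm{poly}(\Lambda/\epsilon)$ factors. Our space grows with the number of operations, since nothing is discarded. Appendix D shows that exponential dependence on $p$ is necessary unless online matrix-vector multiplication has a truly subcubic algorithm.

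**Roadmap.** Section 2 explains the ideas, and Section 3 describes the components. Section 4 assembles them and bounds time and space. Section 5 proves correctness, and Section 6 lists open questions.

## 2 Technique Overview

We follow the doubling plan of [KMR72], in which the structure for short blocks is used to build the structure for longer ones. Three obstacles arise when equality is replaced by distance.

- *Long sketches.* For $p>2$, a short summary of a block must depend on the other blocks.
- *Unread points.* We must find useful relations between blocks while seeing only polylogarithmically many coordinates of each.
- *Compounding error.* Losing even a constant factor at each doubling gives a polynomial loss overall.

**Technique I: crude distances from samples.** Suppose we can sample a coordinate $j$ with probability proportional to $|x_j-y_j|^p$. Choose a random pivot $c$, and group the blocks $x$ by a sampled coordinate of $x-c$ together with its sign. Recursing gives a tree of logarithmic depth. Two blocks usually stay together until they meet a pivot close to both, which yields a polylogarithmic approximation of their distance.

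Pivots and estimates through a common center are classical [Yia93, TZ05]. So are correlated sampling [Bro97] and data-dependent coordinate cuts [Ind01]. Sampling coordinates from differences of data points appears in [HNS+25]. The feature we need is that our tree is built from samples alone.

**Technique II: samples from crude distances.** Sinclair and Jerrum [SJ89] showed that crude counts for a self-reducible problem give almost exact samples, by a random walk on its recursion tree. The sum $\sum_j|x_j-y_j|^p$ splits over halves, and the halves of a block are earlier blocks. Crude distances between short blocks therefore give almost exact samples for longer ones, and the error does not compound. Estimates and samples also alternate level by level in the #NFA algorithm of [ACJR21].

**Technique III: truncation.** For a general symmetric norm, we estimate the layer sizes of $x-y$, following [IW05, BBC+17, DSWZ22]. Those works use subsampling and heavy-hitter sketches. We instead run the construction above with coordinate differences truncated at each power of two. Truncation preserves the triangle inequality and keeps large coordinates from hiding a layer.

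Answers are computed only from samples and entries. Their distribution is therefore almost independent of the trees, which is why an adaptive user does no harm.

## 3 Pivot Tree Data Structure

Let $\mathcal A$ consist of the powers of two from $1$ up to the first one that is at least $2M$. For $a\in\mathcal A$, put
$$F_a(x,y)=\sum_j\min(|x_j-y_j|,a)^p,\qquad D_a=F_a^{1/p}.$$
By Minkowski's inequality, $D_a$ is a metric on vectors. For the largest $a$, it is the $\ell_p$ distance. We keep one copy of the construction for each of the $O(\Lambda)$ values of $a$, and omit the subscript when $a$ is fixed.

If $I$ is a dyadic interval of coordinates of a block $x$, then $x_I$ is a block, reached by following at most $L$ pointers. Our basic primitive acts on blocks of equal length:

- **Sample**$(x,y)$ returns $\bot$ if $F(x,y)=0$. Otherwise it returns $j$ with probability $\min(|x_j-y_j|,a)^p/F(x,y)$.

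Until Lemma 3.4, we assume that calls to Sample are exact and independent.

**Lemma 3.1 (Distances from samples).** With $O(\Lambda^4/\epsilon^2)$ calls to Sample, we can compute $\hat F\in[(1-\epsilon)F(x,y),F(x,y)]$ with high probability.

Set
$$H=4\Lambda+5,\qquad s=(10LH)^2,\qquad t=50pLH.$$

**Keys.** For $\tau\in(0,1)^L$, define $\mathrm{Key}_\tau(x,c)$ to be $\bot$ if Sample$(x,c)=\bot$. Otherwise start with the interval $I$ of all coordinates. At step $i$, call Sample$(x_I,c_I)$ $s$ times, and let $\hat f$ be the fraction of results in the left half of $I$. Move to the left half if $\tau_i<\hat f$, and to the right half otherwise. On reaching a single coordinate $j$, return $(j,\mathrm{sign}(x_j-c_j))$.

The chosen half always contains a sample, so $x_j\ne c_j$. For fixed $\tau$, the distribution of $j$ is symmetric in $x$ and $c$.

**Pivot trees.** Let $P$ be a set of at most $N$ blocks of equal length. A pivot tree on $P$ has cells at depths $0,\dots,H-1$, and an independent uniform $\tau$ for each depth. The root cell is $P$. Each cell chooses a uniformly random member $c$ as its pivot. At depths below $H-1$, every other member $x$ computes $\mathrm{Key}_\tau(x,c)$. Members with the same key form a child cell, except that those with key $\bot$ stop.

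A block $v\notin P$ can be *routed* through the tree. It starts at the root, computes its key in each cell it visits, and enters the child with that key if there is one.

Each block $x$, whether a member or routed, records the cells it visits. For each such cell, with pivot $c$, it also stores a *label* $\hat D(x,c)=(2\hat F)^{1/p}$. Here $\hat F$ comes from Lemma 3.1 with $\epsilon=1/2$, so the label lies in $[D(x,c),2D(x,c)]$ with high probability.

**Lemma 3.2 (A nearby common pivot).** Fix $P$, a member $u$ and a routed block $v$. With probability at least $1/2$, they visit a common cell whose pivot $c$ satisfies $D(u,c)\le t\,D(u,v)$.

**Lemma 3.3 (Norms from samples).** Let $\epsilon\ge1/d$. Using only Sample and access to entries, each of the following can be computed with high probability:

1. a $(1\pm\epsilon)$-approximation of $l(x-y)$, with $r\kappa_p(l)(\Lambda/\epsilon)^{O(p)}$ calls and other steps;
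2. an $O(\kappa_p(l)^{1/p}L)$-approximation, with $r\Lambda^{O(p)}$ calls and other steps, and $O(\Lambda)$ evaluations of $\varphi$.

**Lemma 3.4 (Samples from crude distances).** Let $x,y$ be blocks of equal length at least two. Suppose that for every proper dyadic subinterval $I$ we can look up a fixed number $w(I)$ with
$$F(x_I,y_I)\le w(I)\le A\,F(x_I,y_I),$$
and that $w(I)=F(x_I,y_I)$ when $|I|=1$. Then Sample$(x,y)$ can be simulated within total variation distance $\zeta$, using $\mathrm{poly}(A,L,\log(1/\zeta))$ lookups and other steps.

Lemmas 3.1 and 3.4 are proved in Appendix A, Lemma 3.2 in Appendix B, and Lemma 3.3 in Appendix C.

## 4 Running Time and Space of the Oracle

We make pivot trees incremental by the logarithmic method, building them in the background [BS80, OvL81].

For each length at least two, number the blocks of that length $1,2,\dots$ in order of creation. A *range* is a set $J=\{(i-1)2^k+1,\dots,i2^k\}$ of these numbers. It is *ready at $v$* if $\max J+|J|\le v$. For $u<v$, the singleton $\{u\}$ is ready at $v$, so $u$ lies in a unique maximal ready range.

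Let $R=C_1\Lambda$ and $\zeta=2^{-C_2\Lambda^2}$, for sufficiently large constants $C_1$ and $C_2$.

**Algorithm 1 (Concat, creating block $v$).**

1. Store pointers to the two halves of $v$.
2. For every range $J$ with $\max J<v\le\max J+|J|$, perform a $1/|J|$ share of the work of building $R$ independent pivot trees on $J$.
3. Route $v$ through all trees of every maximal range that is ready at $v$. Step 2 ensures that these trees are complete.

**Algorithm 2 (Crude$(u,v)$).** Return $0$ if $u$ and $v$ are the same block. Return $D(u,v)$ if their length is one. Otherwise assume $u<v$, and take the maximal range ready at $v$ that contains $u$. Return the minimum of $\hat D(u,c)+\hat D(v,c)$ over all cells of its trees visited by both blocks.

**Algorithm 3 (Sample and queries).** For blocks of length one, Sample is immediate. For longer blocks, apply Lemma 3.4 with
$$w(I)=\mathrm{Crude}(x_I,y_I)^p,\qquad A=(6t)^p.$$
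For an $\ell_p$ query, apply Lemma 3.1 with the largest $a$ to each pair $x^i,y^i$, add the results, and take the $p$-th root. For other queries, use Lemma 3.3. If $\epsilon<1/d$, simply read both vectors.

Scalar just stores its argument. The definitions are not circular: Crude only reads stored labels, and Sample calls it only on blocks created by completed operations. Every routine is stopped at its time bound if an earlier error makes it misbehave.

**Lemma 4.1 (Query time).** Sample takes $\Lambda^{O(p)}$ time, and queries meet the bounds of Theorem 1.3.

*Proof.* Crude compares $R$ pairs of paths of length at most $H$, which takes $\Lambda^{O(1)}$ time. Since $p\le L\le\Lambda$, we have $A=\Lambda^{O(p)}$. Lemma 3.4 now bounds the time of Sample. Multiply by the number of calls in Lemmas 3.1 and 3.3. Reading both vectors is within the bounds when $\epsilon<1/d$. ∎

**Lemma 4.2 (Concat time).** Concat takes $\Lambda^{O(p)}$ time.

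*Proof.* A key or label costs $\Lambda^{O(1)}$ samples. Store the children of each cell in a balanced search tree. Building the trees of $J$ then takes $|J|\Lambda^{O(p)}$ time, and routing through them takes $\Lambda^{O(p)}$ time.

Step 2 involves at most one range of each size. If $J$ is maximal in step 3, its parent range is not ready, so
$$v-3|J|<\max J\le v-|J|.$$
Step 3 therefore involves at most two ranges of each size. There are $O(\Lambda)$ sizes and $O(\Lambda)$ values of $a$. ∎

**Lemma 4.3 (Space).** The oracle stores $O(N\Lambda^4)$ words.

*Proof.* Fix $a$. Each block belongs to, or is routed through, $O(\Lambda)$ ranges, and uses $O(RH)$ words for each. There are $O(N)$ ranges with trees, and each stores $RHL$ thresholds. This totals $O(N\Lambda^3)$ words for each $a$. ∎

## 5 Correctness of the Oracle

Together with Section 4, the next lemma proves Theorem 1.3.

**Lemma 5.1.** For any user who chooses operations as a function of the earlier answers, all answers are correct with probability at least $1-\delta$.

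*Proof.* First consider an *ideal execution*, in which every call to Sample is answered exactly with fresh randomness. The trees are built as usual. By Lemmas 3.1 and 3.3 and a union bound, all answers are correct except with probability $\delta/3$.

In this execution, no query consults a tree. We may therefore run the user and the queries to the end, which fixes all blocks, and generate the trees afterwards. Lemma 3.2 then applies to every pair $u<v$ and every $a$. Its event fails in all $R$ relevant trees with probability at most $2^{-R}$.

Take a union bound over these $O(N^2\Lambda)$ events and the $O(N\Lambda^4)$ labels. Except with probability $\delta/3$, the triangle inequality gives
$$D(u,v)\le\mathrm{Crude}(u,v)\le2\big(t+(t+1)\big)D(u,v)\le6t\,D(u,v)\tag{1}$$
for all $a$ and all pairs of blocks of equal length. The value of Crude$(u,v)$ never changes once both blocks have been created.

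Now run the real and ideal executions together, sharing all randomness outside Sample. Suppose they have agreed so far and (1) holds for the completed blocks. Then Lemma 3.4 couples their next samples so that they differ with probability at most $\zeta$.

Whenever a query draws samples, $r$, $\kappa_p(l)$ and $1/\epsilon$ are at most $d$. Since $p\le\Lambda$, there are $2^{O(\Lambda^2)}$ calls in total. For large $C_2$, some coupling fails with probability at most $\delta/3$. Outside these three exceptional events, the real answers equal the ideal ones and are correct. ∎

## 6 Conclusion

For overlapping points, the cost of an $\ell_p$ distance oracle can follow the size of their description, even when $p>2$ and short sketches do not exist. Two questions remain.

- Can $\Lambda^{O(p)}$ be reduced to $2^{O(p)}\mathrm{poly}(\Lambda)$, the form suggested by Appendix D?
- We support appending to a sequence, and editing vectors that are compared in aligned position. Can one also edit the middle of a sequence while comparing windows at arbitrary shifts?

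## Appendix A: Sampling and Counting

Fix $x,y$, and write $F(I)=F(x_I,y_I)$ and $F=F(x,y)$. The two proofs adapt arguments of [JVV86] and [SJ89], respectively.

*Proof of Lemma 3.1.* Return $0$ if Sample returns $\bot$. Otherwise descend from the full interval. At each step, $O(L^2\Lambda/\epsilon^2)$ samples estimate the share of each half to within $\epsilon/(20L)$, with high probability. Enter a half whose estimated share $\hat f_i$ is at least $1/2$. Its true share $f_i$ satisfies $|f_i/\hat f_i-1|\le\epsilon/(10L)$.

At the final coordinate $j$, read the entries and compute
$$\frac{F(\{j\})}{\prod_i\hat f_i}=F\prod_i\frac{f_i}{\hat f_i}\in(1\pm\epsilon/3)F.$$
Divide the result by $1+\epsilon/3$. ∎

We use the standard conductance bound [SJ89]. In a connected weighted graph, let $\mathrm{vol}(S)$ be the total weighted degree of $S$. Suppose every cut has weight at least $\gamma\min(\mathrm{vol}(S),\mathrm{vol}(S^c))$. The lazy random walk has stationary distribution $\pi$ proportional to weighted degree. After $T$ steps from a vertex $o$, it is within total variation distance $\pi(o)^{-1/2}(1-\gamma^2/8)^T$ of $\pi$.

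*Proof of Lemma 3.4.* If both halves have weight zero, return $\bot$. Otherwise form the tree of dyadic intervals with $F(I)>0$. Give weight $w(I)$ to the edge from $I$ to its parent. A step of the walk needs at most three lookups.

Put $\gamma=1/(2AL)$. The subtree of a nonroot vertex $I$ has at most $L$ levels, so its volume is at most
$$2\sum_{I'\subseteq I}w(I')\le2AL\,F(I)\le w(I)/\gamma.$$
Given a cut, let $S$ be the side without the root. Each component of $S$ lies in the subtree of its top vertex, whose parent edge crosses the cut. The cut therefore has weight at least $\gamma\,\mathrm{vol}(S)$.

The total volume is at most $F/\gamma$. The root has degree at least $F$, and the leaves have total degree exactly $F$. Hence the root and the set of leaves each have stationary probability at least $\gamma$. Conditioned on being at a leaf, $\pi$ is exactly the required distribution.

Run $K=\lceil\gamma^{-1}\ln(2/\zeta)\rceil$ independent walks from the root, each long enough to be within $\zeta/(2K)$ of $\pi$. Return the first endpoint that is a leaf, or an arbitrary coordinate if there is none. The error is at most $\zeta/2+(1-\gamma)^K\le\zeta$. ∎

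## Appendix B: Analysis of Pivot Trees

### B.1 Keys Are Stable

**Lemma B.1.** Suppose $D(u,c)>0$ and $\theta=D(u,v)/D(u,c)<1$. For a common uniform $\tau$ and independent samples,
$$\Pr[\mathrm{Key}_\tau(u,c)\ne\mathrm{Key}_\tau(v,c)]\le5pL\theta+L/\sqrt s.$$

*Proof.* Let $g_j=\min(|u_j-c_j|,a)$ and $h_j=\min(|v_j-c_j|,a)$. Then $\|g-h\|_p\le\theta\|g\|_p$. In particular $h\ne0$, and the normalized vectors $\bar g=g/\|g\|_p$ and $\bar h=h/\|h\|_p$ satisfy $\|\bar g-\bar h\|_p\le2\theta$.

The two sampling distributions are $\mu_j=\bar g_j^{\,p}$ and $\nu_j=\bar h_j^{\,p}$. By Hölder's inequality,
$$\|\mu-\nu\|_1\le p\sum_j|\bar g_j-\bar h_j|\big(\bar g_j^{\,p-1}+\bar h_j^{\,p-1}\big)\le4p\theta.$$

Consider the *exact* descents, which use the true share $f$ of the left half in place of $\hat f$. Their endpoints have laws $\mu$ and $\nu$. At any step, an empirical descent first leaves its exact counterpart with probability at most $\mathbb E|\hat f-f|\le1/(2\sqrt s)$. So, except with probability $L/\sqrt s$, both empirical descents follow the exact ones.

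Let $I$ have halves $I_0,I_1$ and positive mass under both distributions. Put $f=\nu(I_0)/\nu(I)$. The two exact descents first separate at $I$ with probability at most
$$\mu(I)\left|\frac{\mu(I_0)}{\mu(I)}-f\right|
=\big|(1-f)(\mu-\nu)(I_0)-f\,(\mu-\nu)(I_1)\big|
\le\sum_{j\in I}|\mu_j-\nu_j|.$$
Summing over all $I$ gives at most $4pL\theta$.

It remains to compare signs. If $u_j-c_j$ and $v_j-c_j$ have opposite signs, then $|u_j-c_j|\le|u_j-v_j|$. Such coordinates have total $\mu$-mass at most $\theta^p\le\theta$. Adding the three contributions proves the bound. ∎

### B.2 Trees Are Shallow

**Lemma B.2.** With probability at least $3/4$, every cell at depth $H-1$ has one member.

*Proof.* Let $\Phi_i$ be the sum of $|Q|(|Q|-1)$ over the cells $Q$ at depth $i$. Condition on these cells and on the vector $\tau$ for that depth.

Before choosing pivots, draw an independent outcome $j(x,y)$ of the descent for each *unordered* pair in a cell, with $j(x,y)=\bot$ for equal vectors. The descent is symmetric, and only pairs containing the pivot are used. So this does not change the distribution of the tree.

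Take three members of a cell. We claim that at least one of them, if chosen as pivot, does not send the other two to a common child. Otherwise all three pairs have the same coordinate $j\ne\bot$. The three entries at $j$ are then distinct. The member with the middle entry gives the other two opposite signs, a contradiction.

Thus at most $\frac23|Q|(|Q|-1)(|Q|-2)$ ordered triples consist of a pivot and two members that it keeps together. The pivot is uniform, so $\mathbb E\Phi_{i+1}\le\frac23\mathbb E\Phi_i$. Hence
$$\mathbb E\Phi_{H-1}\le N^2(2/3)^{4\Lambda+4}\le1/4,$$
and Markov's inequality applies. ∎

*Proof of Lemma 3.2.* Call a pivot $c$ *far* if $D(u,c)>tD(u,v)$. Expose the tree and the route of $v$ one depth at a time. Suppose $u$ and $v$ share a cell with a far pivot. The vector $\tau$ for that depth is still uniform, so by Lemma B.1 their keys differ with probability at most
$$5pL/t+L/\sqrt s=1/(5H).$$

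With probability at least $1-1/5-1/4>1/2$, this never happens and the event of Lemma B.2 holds. In that case, consider the deepest cell visited by both blocks. If its pivot were far, $u$ would differ from it, so the cell would have two members and depth below $H-1$. Both blocks would then enter the same child. The pivot is therefore not far. This argument includes the case $D(u,v)=0$. ∎

## Appendix C: Analysis of Layer Estimation

Let $z=x-y$ and $n(b)=|\{j:|z_j|\ge b\}|$. Sample detects the case $z=0$, so assume $z\ne0$.

Symmetric norms are monotone in the absolute values of the coordinates. They also satisfy Ky Fan dominance: if $\sum_{i\le k}g_i^*\le\sum_{i\le k}h_i^*$ for all $k$, then $l(g)\le l(h)$ [Bha97, Chapter IV]. We will also use
$$l\big((1/\varphi(k))_{k\le m}\big)\le L+1.\tag{2}$$
This holds because the ranks in each interval $[2^i,2^{i+1})$ contribute a vector of norm at most one.

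### C.1 Counting Above a Threshold

**Lemma C.1.** Let $1\le b\le2M$, let $a$ be the largest power of two at most $b$, and let $\alpha,\eta\in(0,1)$. With $r\,\mathrm{poly}(\Lambda/\alpha)/\eta$ samples, we can compute an integer $\hat n(b)\ge0$ that with high probability satisfies
$$(1-\alpha)\,n(b)-\eta F_a(x,y)/a^p\le\hat n(b)\le n(b).$$

*Proof.* The inequalities add over the $r$ pairs of blocks, so consider one pair with $F_a>0$. A sample satisfies $|z_j|\ge b$ with probability $\rho=n(b)a^p/F_a$. By Bernstein's inequality, $O(\Lambda/(\alpha\eta))$ samples give a frequency $\hat\rho$ with $|\hat\rho-\rho|\le\alpha\rho/4+\eta/2$. Then
$$\rho'=\frac{\max(0,\hat\rho-\eta/2)}{1+\alpha/4}\in[(1-\alpha/2)\rho-\eta,\ \rho].$$
Obtain $\hat F$ from Lemma 3.1 with accuracy $\alpha/2$, and return $\lceil\rho'\hat F/a^p\rceil$. ∎

### C.2 Proof of Lemma 3.3

*Part 1.* Put
$$\alpha=\epsilon/4,\qquad\beta=\frac{\alpha}{L+1},\qquad B=1+(2/\beta)^p\kappa_p(l)\ln d,\qquad\eta=\alpha/B.$$
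Apply Lemma C.1 to every threshold $b=(1+\alpha)^i\le2M$ with $i\ge0$. Return $l(h)$ for the layer vector
$$h_k=\max\{b:\hat n(b)\ge k\},$$
where an empty maximum is zero. The number of samples is as claimed. Since $\hat n\le n$, we have $h\le z^*$, and so $l(h)\le l(z)$.

Call $b$ *significant* if $b\,\varphi(n(b))\ge\beta\,l(z)$. Let $b$ be significant and $k=n(b)$. For $i>k$ we have $z_i^*\varphi(i)\le l(z)\le b\varphi(k)/\beta$. Since $a>b/2$,
$$\frac{F_a}{a^p}\le k+\sum_{i>k}\Big(\frac{2z_i^*}{b}\Big)^p
\le k+(2/\beta)^p\kappa_p(l)\sum_{k<i\le m}\frac ki\le Bk.$$
Therefore $\hat n(b)\ge(1-2\alpha)n(b)$ for every significant $b$.

Let $g_k=\max\{b\text{ significant}:n(b)\ge k\}$. For every $\sigma\ge0$, the vector $h$ has at least $1-2\alpha$ times as many entries above $\sigma$ as $g$ does. The sum of the $k$ largest entries of $h$ equals
$$\int_0^\infty\min\big(k,\,|\{i:h_i>\sigma\}|\big)\,d\sigma,$$
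and likewise for $g$. Ky Fan dominance gives $l(h)\ge(1-2\alpha)l(g)$.

Finally, take $k$ with $z_k^*>0$. The entries are integers, so some threshold satisfies $b\le z_k^*<(1+\alpha)b$, and then $n(b)\ge k$. If $b$ is significant, then $g_k\ge b$. Otherwise $b<\beta\,l(z)/\varphi(k)$. In both cases,
$$\frac{z_k^*}{1+\alpha}\le g_k+\frac{\beta\,l(z)}{\varphi(k)}.$$
By (2), $l(g)\ge(1-2\alpha)l(z)$. Hence $l(h)\ge(1-2\alpha)^2l(z)\ge(1-\epsilon)l(z)$.

*Part 2.* Use as thresholds the powers of two in $[1,2M]$. Apply Lemma C.1 with $\alpha=1/4$ and $\eta=1/(4+2^{p+2}|\mathcal A|)$. Return $\max_b b\,\varphi(\hat n(b))$, which is at most $l(z)$.

Let $b_0$ maximize $b\,\varphi(n(b))$, and call the maximum $W$. Then $z_k^*\le2W/\varphi(k)$ for every $k$, so $l(z)\le2(L+1)W$ by (2).

Among thresholds $b\le b_0$, let $b_1$ maximize $n(b)b^p$. Then
$$F_{b_1}\le n(b_1)b_1^p+\sum_{b<b_1}n(b)(2b)^p\le(1+2^p|\mathcal A|)\,n(b_1)b_1^p,$$
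so $\hat n(b_1)\ge n(b_1)/2$. Since $\varphi$ is monotone and subadditive, and $n(b_1)\ge n(b_0)$,
$$2b_1\varphi(\hat n(b_1))\ge b_1\varphi(n(b_1))
\ge b_0\Big(\frac{n(b_0)}{n(b_1)}\Big)^{1/p}\varphi(n(b_1))
\ge\frac{W}{\kappa_p(l)^{1/p}}.$$
The output is therefore at least $l(z)/\big(4(L+1)\kappa_p(l)^{1/p}\big)$. ∎

### C.3 The Entries of Table 1

For $\ell_q$ we have $\varphi(i)=i^{1/q}$, and for the top-$k$ norm we have $\varphi(i)=\min(i,k)$. Their entries follow by substitution. For an Orlicz norm, $G(1/\varphi(i))=1/i$, so $i/k\le C_G(\varphi(i)/\varphi(k))^p$ whenever $k\le i$.

By definition, $\mathrm{mmc}(l)$ is the largest ratio, over $i\le d$, between the maximum and the median of $l$ on the Euclidean unit sphere of $\mathbb R^i$. The maximum is at least $\varphi(k)/\sqrt k$ for each $k\le i$. The median is $O(\varphi(i)\sqrt{\log d/i})$, because $l(z)\le\varphi(i)\|z\|_\infty$. Hence $\kappa_2(l)=O(\mathrm{mmc}(l)^2\log d)$. Finally, $\kappa_p(l)$ is nonincreasing in $p$.

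## Appendix D: Lower Bound on the Dependence on $p$

In online matrix-vector multiplication [HKNS15], one is given a Boolean $d\times d$ matrix $X$, followed by $d$ Boolean vectors $v$. Each Boolean product $Xv$ must be output before the next vector arrives. The reduction below uses the usual factor-three gadget for $\ell_\infty$ (see [Ind01]).

**Proposition D.1.** Suppose that for some $c\in(0,1)$ and all integers $p\ge2$, a block distance oracle for $\ell_p$ with $\epsilon=0.1$ takes $2^{(1-c)p}\mathrm{poly}(\Lambda)$ time per operation, where the polynomial does not depend on $p$. Then online matrix-vector multiplication has a randomized $\tilde O(d^{3-c})$-time algorithm.

*Proof.* Pad the instance so that $d=2^p$. Enter row $i$ as the point $x_i$ with entries $1+2X_{ij}$. Enter each vector $v$ as the point $q$ with entries $2-2v_j$.

A coordinate of $x_i-q$ has absolute value $3$ if $X_{ij}=v_j=1$, and $1$ otherwise. So $\|x_i-q\|_p=2$ when $(Xv)_i=0$, and $\|x_i-q\|_p\ge3$ when $(Xv)_i=1$. EstPair distinguishes these cases, and the whole computation uses $O(d^2)$ operations. ∎
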